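# Tight Bounds for Greedy Influence Maximization with Cumulative Utility and Per-Step Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies greedy seeding in the independent cascade model with repeated activation attempts. Every time step has a prescribed budget, and the utility is the cumulative number of active nodes. We show that the $(1-1/e)$ guarantee stated by Salha, Tziortziotis and Vazirgiannis does not hold. If greedy observes all active nodes, its worst-case ratio is exactly $1/2$, already on undirected forests with one seed per step. If it observes only which neighbors of its seeds are active, or nothing, the ratio is exactly $1/r^*=0.3178\ldots$, where $r^*>1$ solves $r-\ln r=2$. The examples approaching this constant use either growing budgets or node deactivation. With one seed per step and no deactivation, we only place this second ratio in $[1/r^*,1/2)$. In contrast, a greedy pass that runs backwards in time guarantees $1/2$ without any feedback.

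## 1 Introduction

A marketing campaign on a social network usually releases its free samples over time, while earlier recommendations are still spreading. Each decision then has a deadline, and it rests on a partial view of the network. The usual response is to act greedily, by seeding the customer whose expected contribution currently looks largest.

Kempe et al. (2003) proved that this rule is a $(1-1/e)$-approximation for non-adaptive influence maximization under the *independent cascade* (IC) model. Golovin and Krause (2011) extended the guarantee to policies that watch each cascade to its end. When only the edges leaving each seed are revealed, the ratio of adaptive greedy is at most about $0.606$ (Peng and Chen, 2019) and at least $1-1/\sqrt e$ (D'Angelo et al., 2021). Chen et al. (2020) compared adaptive greedy with non-adaptive greedy. They found the infimum of the ratio of the two values, and left its supremum open for the IC model.

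In these works a seed has the same effect whenever it is selected. Salha et al. (2017) proposed a model in which time matters. Active nodes keep trying to influence their neighbors, and a node earns one unit for every step in which it is active. They prove an adaptive submodularity inequality and deduce, in their Theorem 1, that myopic adaptive greedy is a $(1-1/e)$-approximation. They also assert this for several seeds per step. When nodes can be deactivated, they obtain only a step-by-step guarantee.

Per-step budgets form a partition matroid, for which the classical greedy ratio is $1/2$ (Fisher et al., 1978). This constant persists in several stochastic problems (Chan and Farias, 2009). When actions have independent outcomes, even a greedy algorithm that ignores the outcomes keeps it against an adaptive benchmark (Udwani, 2024). One might therefore expect $1/2$ under every kind of feedback.

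**Our contribution** We show that neither $1-1/e$ nor $1/2$ is the right constant under myopic feedback. Let $r^*=3.1461\ldots$ be the root of $r-\ln r=2$ above $1$, and let $\rho^*=1/r^*$. The worst-case ratios of greedy in the model of Salha et al. are as follows.

| Greedy observes | One seed per step, no deactivation | Arbitrary budgets, no deactivation | One seed per step, deactivation allowed |
|---|---|---|---|
| all active nodes | $1/2$ | $1/2$ | $1/2$ |
| its seeds' neighbors, or nothing | in $[\rho^*,1/2)$ | $\rho^*$ | $\rho^*$ |

The main result is the tight constant $\rho^*$ (Theorems 2 and 3). It also shows that, with deactivation allowed, $r^*$ is the supremum of the factor by which observing the network improves greedy. The loss below $1/2$ can be avoided by planning the last step first (Proposition 2). Finally, we examine the decaying probabilities that Salha et al. suggest as future work. For every decay factor, there are long-horizon instances on which greedy falls below $1/2$ even though it observes all active nodes (Theorem 4).

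Our $1/2$ guarantees adapt the argument of Fisher et al. (1978). Our examples use paths with rare failures, as in Chen and Peng (2019). From Peng and Chen (2019) we borrow the use of one node per subset of targets, and of dummy nodes that make feedback useless. The closest relative of our Lemma 2 is Lemma 5 of de Azevedo and Hennebelle (2026). It concerns full-adoption feedback on undirected graphs and loses a factor of order $\sqrt k$ for $k$ seeds. The number $0.3178$ also occurs, for a different problem, in streaming submodular maximization (Feldman et al., 2022).

## 2 Preliminaries

An instance consists of a directed graph $(\mathcal V,\mathcal E)$ with influence probabilities $p_{uv}$, a horizon $T$, and budgets $k_1,\dots,k_T$, not all zero. Each node also has a *retention probability* $p_{vv}$ of staying active for another step. The instance is *progressive* if every $p_{vv}=1$. This is the *modified IC model* of Salha et al., and general $p_{vv}$ gives their non-progressive extension.

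We use their layered graph. Its layer $\mathcal L_t$, for $1\le t\le T$, contains a copy $v_t$ of each node. For $(u,v)\in\mathcal E$ or $u=v$, the edge $(u_t,v_{t+1})$ is live with probability $p_{uv}$, independently of all other edges. Let $\Phi_t$ record the states of the edges leaving $\mathcal L_t$.

A seed set $S$ is a set of layered nodes. We write $S_{\le t}$ for its part in the first $t$ layers, and use similar subscripts elsewhere. Let $\sigma(S)$ be the set of layered nodes reachable from $S$ along live edges, including $S$. Node $v$ is active at time $t$ if $v_t\in\sigma(S)$. The cumulative utility and the marginal gain are the random variables
$$\tilde f(S)=|\sigma(S)|,\qquad \delta(v_t\mid S)=|\sigma(\{v_t\})\setminus\sigma(S)|.$$
In every realization, $\delta(v_t\mid S)$ is non-increasing in $S$, and any two seed sets satisfy
$$\tilde f(O)\le \tilde f(S)+\sum_{v_t\in O}\delta(v_t\mid S).\tag{1}$$

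A *policy* $\pi$ selects at most $k_t$ seeds of $\mathcal L_t$ at time $t$, using information $H_t$ determined by $\Phi_{<t}$. It remembers its earlier choices and observations. Its expected utility is $\tilde f_{avg}(\pi)$. We distinguish three kinds of feedback, received just before seeding at time $t$:

- *Network feedback:* the set of all active nodes.
- *Myopic feedback:* the status, active or not, of the out-neighbors of the seeds chosen at time $t-1$.
- *No feedback.*

Salha et al. define myopic feedback in the second way, while their proofs track all active nodes of the current layer. We therefore treat both readings. Our proofs are unchanged if myopic feedback covers the out-neighbors of all earlier seeds.

Let $\mathrm{OPT}$ be the best value of a policy that sees all of $\Phi_{<t}$. Let $\mathrm{OPT}^{\rm myo}\le\mathrm{OPT}$ be the best value under myopic feedback. In this model, we prove guarantees against the former and counterexamples against the latter. Both optima are attained by deterministic policies.

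## 3 Limited Feedback through Reverse Martingales

**Greedy policies** At each time $t=1,\dots,T$, the greedy policy repeats the following $k_t$ times. It adds to its current seed set $S$ a node $v_t$ that maximizes $\mathbb E[\delta(v_t\mid S)\mid H_t]$, breaking ties by any fixed rule. We write $\pi^{\rm net}$, $\pi^{\rm myo}$ and $\pi^{\rm non}$ for this policy under the three feedbacks. Nodes known to be active have zero gain, so excluding them, as Salha et al. do, affects none of our results.

**Lemma 1.** *Let $S$ be the final seed set of greedy under any feedback, and let $g_t=\mathbb E[\tilde f(S_{\le t})-\tilde f(S_{<t})]$. Then*
$$k_t\,\mathbb E\Big[\max_{v}\mathbb E[\delta(v_t\mid S_{\le t})\mid H_t]\Big]\le g_t .$$

*Proof.* All choices at time $t$ are determined by $H_t$, and each is made while the current seed set is contained in $S_{\le t}$. Each therefore has conditional gain at least the inner maximum. Sum over the $k_t$ choices and take expectations. ∎

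**The value of unseen failures** A competing policy may place a seed exactly where greedy's cascade has failed. Its choice is then correlated with the gain in (1), so average gains no longer bound its advantage directly. The next lemma controls this correlation by revealing the layers from last to first. It uses Doob's maximal inequality (Doob, 1953): a nonnegative martingale of mean $m$ reaches a level $\lambda>0$ with probability at most $m/\lambda$.

**Lemma 2.** *Let $O$ and $S$ be the seed sets of two policies. Put $X=\mathbb E\tilde f(O)$ and $Y=\mathbb E\tilde f(S)$, and assume $0<Y\le X$. Then*
$$X-Y-Y\ln\frac XY\;\le\;\sum_{t,v}\mathbb P(v_t\in O)\,\mathbb E\,\delta(v_t\mid S).\tag{2}$$

*Proof.* Run both policies on the same realization. For a layered node $z$, let $R_t(z)$ be the set of nodes of $\mathcal L_t$ from which $z$ is reachable, and define
$$Q_t(z)=\mathbb P\big(z\in\sigma(S)\mid\Phi_{\ge t}\big),\qquad Q^*(z)=\max_tQ_t(z).$$
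Both $R_t(z)$ and $Q_t(z)$ are functions of $\Phi_{\ge t}$. The event $\{v_t\in O\}$ is determined by $\Phi_{<t}$, so it is independent of them. Hence
$$\begin{aligned}
\mathbb P(v_t\in O)\,\mathbb P\big(v_t\in R_t(z),\,z\notin\sigma(S)\big)
&=\mathbb P(v_t\in O)\,\mathbb E\big[\mathbf 1\{v_t\in R_t(z)\}(1-Q_t(z))\big]\\
&=\mathbb E\big[\mathbf 1\{v_t\in O\cap R_t(z)\}(1-Q_t(z))\big].
\end{aligned}$$
Summed over $z,t,v$, the left side is the right side of (2). If $z\in\sigma(O)$, then some $O\cap R_t(z)$ is nonempty. The right side of (2) is therefore at least
$$X-\sum_z\mathbb E\big[\mathbf 1\{z\in\sigma(O)\}\,Q^*(z)\big].\tag{3}$$

The sequence $Q_T(z),Q_{T-1}(z),\dots,Q_1(z)$ is a martingale in $[0,1]$ with mean $\mathbb P(z\in\sigma(S))$. By Doob's inequality,
$$\sum_z\mathbb P\big(z\in\sigma(O),\,Q^*(z)\ge\lambda\big)\le\min\{X,\;Y/\lambda\}.$$
Integrating over $0<\lambda\le1$ bounds the sum in (3) by $Y+Y\ln(X/Y)$. ∎

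## 4 Tight Guarantees for the Greedy Strategy

### 4.1 Network feedback

We start with the reading most favorable to greedy. For $p\in(0,1]$, let $h(n)=\sum_{j=1}^n\big(1-(1-p)^j\big)$.

**Theorem 1.** *(i) On every instance, $\tilde f_{avg}(\pi^{\rm net})\ge\mathrm{OPT}/2$.*

*(ii) Let $p\in(0,1]$, $T\ge3$ and $\varepsilon>0$. Let $k_1=k_2=1$, and $k_t\le1$ for $t>2$. There is a progressive undirected forest, with all influence probabilities equal to $p$, on which each of the three greedy policies has value at most*
$$\left(\frac{h(T-1)}{h(T-1)+h(T-2)}+\varepsilon\right)\mathrm{OPT}^{\rm myo}.\tag{4}$$
*The fraction tends to $1/2$ as $T\to\infty$.*

*Proof.* (i) Let $S$ and $O$ be the greedy and optimal seed sets. By (1),
$$\tilde f(O)\le\tilde f(S)+\sum_t\sum_{v_t\in O\cap\mathcal L_t}\delta(v_t\mid S_{\le t}).$$
The gain $\delta(v_t\mid S_{\le t})$ depends only on $\Phi_{\ge t}$ and on $\sigma(S_{\le t})\cap\mathcal L_t$, which greedy knows. Its conditional expectation given $\Phi_{<t}$ thus equals its conditional expectation given $H_t$. Since $\Phi_{<t}$ determines $O\cap\mathcal L_t$, Lemma 1 bounds the expectation of the inner sum by $g_t$. Finally, $\sum_tg_t=\mathbb E\tilde f(S)$.

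(ii) Fix a small $\eta>0$ and let $m\to\infty$. The forest has two components. The first is a star with center $a$ and
$$N=\left\lceil (1+\eta)p^{T-1}m^2/h(T-1)\right\rceil$$
leaves. The second is a *spider* with center $b$ and $m$ legs. Each leg is a path of $T-2$ edges whose far end carries $m$ further leaves.

The seed $a_t$ has value $Nh(T-t)+O(1)$, and a leaf of the star has value at most $Nh(T-2)+O(1)$. The seed $b_1$ has value $p^{T-1}m^2+O(m)$. Every other seed in the spider, including $b_2$, can reach the leaves of at most one leg by time $T$. Its value is $O(m)$.

Greedy therefore starts with $a_1$. After that, every seed gains $O(m)$, so its total is $Nh(T-1)+O(m)$. The fixed schedule $\{b_1,a_2\}$ earns at least $p^{T-1}m^2+Nh(T-2)$. Taking $\eta$ small and $m$ large gives (4). The limit follows from $h(n)\to\infty$ and $0\le h(n)-h(n-1)\le1$. ∎

For $p=1$ and $T=4$, the fraction is $3/5<1-1/e$, which contradicts Theorem 1 of Salha et al. The step that fails is the appeal to Golovin and Krause (2011). Their theorem needs the items of the optimal policy to remain available to greedy. Here the items are layered nodes, and $b_1$ has expired by time $2$.

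### 4.2 Myopic feedback

We now turn to the main result, beginning with the guarantee.

**Theorem 2.** *On every instance and under any feedback, the greedy policy has value at least $\rho^*\,\mathrm{OPT}$.*

*Proof.* Apply Lemma 2 to the optimal and greedy seed sets. Lemma 1 gives $k_t\,\mathbb E\delta(v_t\mid S)\le g_t$ for every $v$, while $\sum_v\mathbb P(v_t\in O)\le k_t$. So the right side of (2) is at most $\sum_tg_t=Y$. With $r=X/Y\ge1$, this reads $r-\ln r\le2$, and hence $r\le r^*$. ∎

The constant cannot be improved. In the examples below, greedy keeps starting new cascades because it cannot see where the old ones have broken. A better policy repairs them.

**Theorem 3.** *Let $\varepsilon>0$. Each of the following classes contains an instance on a directed acyclic graph in which $\pi^{\rm myo}$ and $\pi^{\rm non}$ have value at most $(\rho^*+\varepsilon)\,\mathrm{OPT}^{\rm myo}$:*

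*(a) progressive instances with budgets $k_t=K^t$, for some integer $K$;*

*(b) instances with one seed per step and retention probabilities in $\{0,1\}$.*

*In (b), both values are also at most $(\rho^*+\varepsilon)\,\tilde f_{avg}(\pi^{\rm net})$.*

*Proof.* We first describe what the two constructions share.

**Parameters** Fix $\theta$ with $\rho^*<\theta<\min\{1/3,\rho^*+\varepsilon\}$. For an integer $\ell$, put $q=\theta^{1/\ell}$ and choose a rational $\mu$ with $1-q<\mu<(1+1/\ell)(1-q)$. Define
$$\beta=\mu\sum_{i=1}^{\ell}(1-q^i)\,q^{\ell-i}=\mu\Big(\frac{1-\theta}{1-q}-\ell\theta\Big).\tag{5}$$
As $\ell\to\infty$, we have $\mu\to0$ and $\beta\to1-\theta+\theta\ln\theta$. The function $1-2x+x\ln x$ decreases on $(0,1)$ and vanishes at $\rho^*$, so this limit is below $\theta$. Fix $\ell$ so large that $\mu<1$ and
$$\beta<\theta,\qquad \frac{\theta}{1-\mu}<\min\{1/3,\rho^*+\varepsilon\}.\tag{6}$$

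**Lines and accounting** A *line* is a directed path with positions $0,\dots,\ell$, whose edges have probability $q$. A *bundle* consists of $N$ lines, with $\mu N$ an integer. Some additional edges, called *probes*, have a tiny probability $\zeta>0$. They serve only to make their heads observable. All remaining edges have probability $1$.

Each line leads to $M$ leaves of its own. We count only the utility earned on leaves, and divide it by $NM$. The number of other nodes does not depend on $M$, which is chosen last. Their contribution to every value and conditional gain therefore vanishes uniformly. Every strict comparison below has a margin independent of $M$, so it remains valid for the true utility.

Let $\mathcal D$ be the following event: for every bundle, position $i\ge1$ and time step, between $(1-q)N/2$ and $\mu N$ of the $N$ line edges into position $i$ are dead. For fixed $T$ and a fixed number of bundles, $\mathbb P(\mathcal D)\to1$ as $N\to\infty$.

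**Repairs** Suppose position $0$ of every line in a bundle is active at time $s$. To *repair* position $i\ge1$ means to activate it at time $s+i$ on every line whose position $i-1$ was inactive at time $s+i-1$. After this repair, position $i$ is inactive at time $s+i$ only if its incoming line edge was dead in the last step. By induction, on $\mathcal D$ each successive repair involves at most $\mu N$ lines. At least $(1-\mu)N$ lines then have position $\ell$ active at time $s+\ell$.

**Proof of (a)** Take $n$ bundles and set $T=n+\ell+3$. Choose an integer $K>(\ell+1)T/\theta$, and let $N$ and $\mu N$ be multiples of $K^T$. Every node gets a *level*, and every edge goes up exactly one level.

- In bundle $c$, position $i$ has level $c+2+i$. Each line has a private entry node of level $c+1$ pointing to position $0$. After position $\ell$, the line continues along a private path to level $T-1$, and then to its $M$ leaves at level $T$.
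- Bundle $c$ is split into $k_c$ equal groups. Each group has a *source* of level $c$ pointing to its entry nodes.
- For $2\le t\le T-2$, there is a *hub* of level $t$ for every choice of $N/k_t$ lines of bundle $t-1$ and $\mu N/k_t$ lines of each bundle $t-1-i$, $1\le i\le\ell$. Nonexistent bundles are skipped. The hub points to the level-$(t+1)$ positions of the chosen lines, and has probes to all other line positions of that level.

Consider a seed of level $j$ placed at time $t$. If $j<t$, it reaches no leaf by time $T$. If $j=t$, it can reach leaves only at time $T$, along paths that never wait.

The probes of a hub contribute at most $\zeta(\ell+1)T^2$ to its expected gain. We choose $\zeta$ after $K$, small enough to omit this term from the strict comparisons. A node that is neither a source nor a hub gains at most $T/N$, which is below $\theta/k_T$ for large $N$. Apart from probes, a source or hub of level $j$ leads to at most $(\ell+1)N/k_j$ lines. It thus gains at most $(\ell+1)/k_t$ if $j=t$, and at most
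$$(\ell+1)T/k_{t+1}<\theta/k_t\qquad\text{if }j>t.$$

We claim that at each time $t\le n$, both greedy policies select exactly the sources of level $t$. Assume that all choices so far agree with the claim. Only entry nodes have been observed, and they are surely active, so the feedback carries no information. An unused source of level $t$ gains $\theta/k_t$.

The only remaining competitors are the hubs of level $t$. Such a hub gains nothing in bundle $t-1$, where position $0$ is surely active at time $t+1$. In bundle $t-1-i$, position $i$ is inactive at time $t+1$ with probability $1-q^i$. Activating it reaches the leaves in time with probability $q^{\ell-i}$. By (5), the hub gains at most $\beta/k_t<\theta/k_t$, which proves the claim.

Each of the last $\ell+3$ steps adds at most $\ell+2$. Greedy therefore earns at most $\theta n+(\ell+2)(\ell+3)$.

Now consider a policy that selects between one and $k_t$ hubs of level $t$ at each time $2\le t\le T-2$. Myopic feedback from the previous hubs shows it all line positions of level $t$. With $k_t$ hubs it can cover all of bundle $t-1$, together with any $\mu N$ lines of each bundle $t-1-i$. On $\mathcal D$ it can thus start every bundle and perform every repair. Its value is at least $(1-\mu)\,n\,\mathbb P(\mathcal D)$.

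Choose $n$ large, and then $K,\zeta,N,M$ in this order. Part (a) follows from (6).

**Proof of (b)** Take one bundle, with the leaves attached directly to position $\ell$, and a large horizon $T$. Fix $\zeta$ with $\beta+\ell\zeta<\theta$. Add the following nodes.

- A *relay* points to position $0$ of every line.
- Each of $\ell+1$ *sources* points to the relay and to $\lceil2(\ell+2)NM/T\rceil$ private *bonus leaves*.
- For every tuple $(J_1,\dots,J_\ell)$ of sets of $\mu N$ lines, a *hub* points to position $0$ of every line and to position $i$ of the lines in $J_i$. It has probes to all other line positions.

Bonus leaves have retention probability $1$, and all other nodes have retention probability $0$.

Let *wave* $s$ consist of position $i$ at time $s+i$, for all $i$, together with the leaves of the lines at time $s+\ell+1$. Different waves and different lines do not interact. A source seeded at time $t$ starts wave $t+2$. A hub seeded at time $t$ starts wave $t+1$, and enters wave $t+1-i$ at position $i$. Bonuses aside, no seed gains more than $\ell+1$. Line nodes and leaves gain at most $1/N<\theta$. Put $T'=T-\ell-3$.

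At a time $t\le\ell+1\le T/2$, the bonus of an unused source is at least $\ell+2$. All three greedy policies therefore begin by using every source once. The bonuses total $O_\ell(1)$, a quantity bounded in terms of $\ell$ alone, and no later seed increases them.

Consider $\pi^{\rm myo}$ or $\pi^{\rm non}$ at a time $\ell+2\le t\le T'$, and assume it has selected only sources. Its feedback is then deterministic. A source gains $\theta$, and the relay is already active. Waves $t+1-\ell,\dots,t+1$ are all started by earlier sources, so a hub gains at most
$$(\mu+\zeta)\sum_{i=1}^\ell(1-q^i)q^{\ell-i}\le\beta+\ell\zeta<\theta .$$
The policy selects a source again. By induction, its value is at most $\theta T+O_\ell(1)$.

A policy that always selects a hub sees every line position through myopic feedback. Let it put into $J_i$ all lines whose position $i-1$ is inactive, whenever there are at most $\mu N$ of them. On $\mathcal D$, this rule performs all repairs in each wave that it starts, until the horizon. It earns at least
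$$(1-\mu)\,T\,\mathbb P(\mathcal D)-O_\ell(1).\tag{7}$$

It remains to show that, on $\mathcal D$, the policy $\pi^{\rm net}$ follows this rule for $\ell+2\le t\le T'$. At time $\ell+2$, each position $i\ge1$ is inactive on at least $(1-q)N/2$ lines. By (6) and $q>1-\mu$, some hub gains at least
$$\frac{1-q}2\sum_{i=2}^\ell q^{\ell-i}=\frac12\Big(1-\frac\theta q\Big)>\frac13>\theta.$$
So a hub is selected. After a hub, the relay is inactive. Every hub then gains $\theta$ from the wave it starts and at least $\mu(1-q)$ from position $\ell$. A source or the relay gains only $\theta$, so a hub is selected again.

Finally, a hub's gain is additive over lines and positions. Placing a line in $J_i$ adds $(1-\zeta)q^{\ell-i}/N$ if its position $i-1$ is inactive, and $1-q$ times that amount otherwise. A best hub therefore obeys the repair rule, and (7) holds for $\pi^{\rm net}$ too. Choosing $T,N,M$ large in this order and using (6) completes the proof. ∎

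Theorems 2 and 3(b) determine, for this model, the supremum of the greedy adaptivity gap introduced by Chen et al. (2020).

**Corollary 1.** *Over all instances, with deactivation allowed, $\sup \tilde f_{avg}(\pi^{\rm net})/\tilde f_{avg}(\pi^{\rm non})=r^*$.*

Theorem 3 does not cover progressive instances with one seed per step. We do not know the exact ratio there, but it is still smaller than under network feedback. The proof is in Appendix A.

**Proposition 1.** *There is a progressive instance with one seed per step on which $\pi^{\rm myo}$ and $\pi^{\rm non}$ have value strictly less than $\mathrm{OPT}^{\rm myo}/2$.*

**Backward greedy** A lack of information does not force a ratio below $1/2$. Build a fixed schedule $S$ by visiting $t=T,T-1,\dots,1$. In layer $t$, add $k_t$ times a node that maximizes $\mathbb E\delta(v_t\mid S)$. Then execute the schedule without feedback.

**Proposition 2.** *On every instance, backward greedy has value at least $\mathrm{OPT}/2$.*

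*Proof.* Put $g'_t=\mathbb E[\tilde f(S_{\ge t})-\tilde f(S_{>t})]$. As in Lemma 1, $k_t\,\mathbb E\delta(v_t\mid S_{\ge t})\le g'_t$ for every $v$. The gain $\delta(v_t\mid S_{\ge t})$ depends only on $\Phi_{\ge t}$, so it is independent of $\{v_t\in O\}$ for the optimal seed set $O$. By (1),
$$\mathrm{OPT}\le\mathbb E\tilde f(S)+\sum_{t,v}\mathbb P(v_t\in O)\,\mathbb E\delta(v_t\mid S_{\ge t})\le2\,\mathbb E\tilde f(S).\qquad∎$$

On the instances of Theorem 3 with small $\varepsilon$, this fixed schedule earns more than $1.57$ times as much as myopic adaptive greedy.

### 4.3 The role of the model's hypotheses

Salha et al. show that adaptive submodularity needs two hypotheses: nodes stay active, and activation attempts are repeated. Our guarantees hold for arbitrary retention probabilities, so they do not need the first. The second does matter.

**Decaying probabilities** Fix $\gamma\in[0,1)$. Suppose that nodes stay active, and that the $j$-th attempt along $(u,v)$ succeeds independently with probability $p_{uv}\gamma^{j-1}$. The case $\gamma=0$ is the standard IC model. Greedy still maximizes the conditional expected increase in cumulative utility.

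**Theorem 4.** *For every $\gamma\in[0,1)$, there is an instance with one seed in each of the first $k$ steps, no later seeds, and a horizon $T$ much larger than $k$, on which $\pi^{\rm net}$ earns less than $0.48$ times the value of the best policy with network feedback.*

*Proof.* Put $\theta=0.475$ and define $q,\mu,\beta$ as for (5). Let $\alpha=\theta+\mu\sum_{i=1}^\ell q^{\ell-i}$. As $\ell\to\infty$, we have $\alpha\to1$ and $\beta\to0.17139\ldots$, so we can fix $\ell$ with
$$\theta\ln(\alpha/\beta)>0.83>\alpha-\beta.$$
Let $u_t=\alpha(\beta/\alpha)^{t/k}$ and $w_t=(u_{t-1}-u_t)/(\alpha-\beta)$, and put $W_t=w_1+\dots+w_t$. Then $w_1>\dots>w_k$, $W_k=1$ and $u_t=(1-W_t)\alpha+W_t\beta$. Since $k\big(1-(\beta/\alpha)^{1/k}\big)\to\ln(\alpha/\beta)$, every large $k$ satisfies
$$\theta w_t>\frac{(1-W_{t-1})\alpha+W_{t-1}\beta}{k}\qquad(1\le t\le k).\tag{8}$$
Perturb the $w_t$ to rationals, preserving their order, their sum and (8).

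Every edge has an independent *delay* in $\{1,2,\dots,\infty\}$, the index of its first successful attempt. By continuity, we can choose the probability of a line edge so that its delay is finite with probability $q$. Fix $d$ such that this delay exceeds $d$ with probability less than $\mu$. All other edges have probability $1$.

Take one bundle, with $M$ leaves per line, and split it into groups of $w_tN$ lines. Source $t$ reaches position $0$ of each line of group $t$ through a private path of $k+1$ edges. There is a hub for every tuple $(J_0,\dots,J_\ell)$ in which $J_0$ contains a $1/k$ fraction of each group, and every other $J_i$ contains a $\mu/k$ fraction. The hub points to position $i$ of the lines in $J_i$. We take $N$ large and such that all these sizes are integers.

Divide utilities by $NMT$ and let $M,T\to\infty$. Values converge to the expected fraction of lines whose last position is eventually activated.

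Suppose greedy has selected sources $1,\dots,t-1$, where $t\le k$. No line has been reached yet, so its feedback is deterministic. Source $t$ gains $\theta w_t$, more than any other source. By a union bound over its edges, a hub gains at most the right side of (8). Other nodes gain at most $1/N$. Greedy therefore selects all sources in order and earns $\theta$.

For comparison, divide the lines into $k$ cohorts, each holding a $1/k$ fraction of every group. Select a hub at every step. At time $c$, let $J_0$ be cohort $c$. At time $c+i(d+1)$, put into $J_i$ the lines of cohort $c$ whose position $i$ is still inactive, if they fit. Fill any remaining places arbitrarily.

By induction on $i$, such a line has delay greater than $d$ on its $i$-th edge. With probability tending to $1$ as $N\to\infty$, these lines always fit. Every cohort $c\le k-\ell(d+1)$ is then completely activated. For large $k$, the ratio of the two values is thus at most $\theta+o(1)<0.48$. ∎

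## 5 Numerical Illustration

The experiments of Salha et al. use $p=0.1$, one seed per step and $T=k+1$. Evaluating the fraction in (4) at their parameters gives the following upper bounds on greedy's worst-case ratio, rounded up.

| $k$ | 5 | 10 | 15 | 20 | 25 |
|---|---|---|---|---|---|
| ratio at most | 0.593 | 0.543 | 0.527 | 0.519 | 0.515 |

Every entry is below $1-1/e\approx0.632$. These worst-case forests do not contradict the good performance reported on real networks.

## 6 Conclusions

For cumulative utility with repeated attempts and prescribed per-step budgets, greedy has worst-case ratio $1/2$ under network feedback and $0.3178\ldots$ under myopic or no feedback. Planning backwards recovers $1/2$ without observations.

Three questions remain. First, the examples approaching $\rho^*$ use growing budgets or deactivation, and without either we only know that the ratio lies in $[\rho^*,1/2)$. Second, our repairing policies observe the status of neighboring nodes. If policies see only the states of the edges leaving their seeds, Theorem 2 still holds, but we do not claim it is tight against such policies. Third, for decaying probabilities we have proved only an upper bound on the ratio.

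## A. One seed per step without deactivation

*Proof of Proposition 1.* Let $\kappa=1/100<e^{-4}$ and $s=1-4/T$. We choose $T$ large, then $N$ and $m$ large with $\kappa N/T$ an integer, then $\zeta$ small, and finally $M$ large. Only leaves are counted, and utilities are divided by $NMT$. Edges have probability $1$ unless stated otherwise.

A node $a$ points to $y_1,\dots,y_N$. Each $y_u$ has an edge of probability $4/T$ to a node $x_u$, which points to $M$ leaves. For each set of $\kappa N/T$ of the $x$-nodes, a *probing hub* points to that set and has probes to the other $x$-nodes. For each set of $\kappa N/T+1$ of them, a *plain hub* points to that set and has no probes.

Let $G$ be the value of seeding $a$ at time $1$. It tends to $1-(1-e^{-4})/4$ as $T\to\infty$, and seeding $a$ at time $2$ is worth at least $G-1/T$. Add a spider as in Theorem 1, directed away from its center $b$, with $m$ legs. Choose its number of leaves per leg so that seeding $b$ at time $1$ is worth between $G-1/T$ and $G-1/(2T)$. Every other seed in the spider is worth at most $T/m$.

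Greedy first selects $a$. Suppose it has since selected only plain hubs, so that its feedback is deterministic. At a time $2\le t\le T-2$, an $x$-node not covered by an earlier hub contributes $\eta_t/N$ to the gain of a hub pointing to it, where
$$\eta_t=\frac1T\sum_{j=t+1}^{T-1}s^{j-2}>0.$$
The best plain hub therefore gains $(\kappa/T+1/N)\eta_t$. For small $\zeta$, this beats every probing hub. It also beats all other nodes, whose gains are at most $\max\{1/N,T/m\}$. In the last two steps, hubs reach no leaves. Hence greedy earns at most
$$G+\kappa\int_0^1xe^{-4x}\,dx+o(1)\le G+\frac{\kappa}{16}+o(1).$$

Another policy selects $b$, then $a$, and then only probing hubs. From time $4$ on it sees all $x$-nodes, and whenever possible it selects a hub whose set is entirely inactive. This is always possible with probability tending to $1$. Indeed, about $e^{-4}N>\kappa N$ of the edges $(y_u,x_u)$ fail at every step, and with high probability no probe is live.

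Up to a term vanishing with $\zeta$, such a hub has conditional gain $(\kappa/T^2)\sum_{j=t+1}^{T-1}s^{j-t}$ at time $t$. The policy therefore earns at least
$$2G+\kappa\int_0^1(1-x)e^{-4x}\,dx-o(1)\ge2G+\frac{3\kappa}{16}-o(1).$$
This is more than twice the value of greedy. ∎
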